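\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rs}{R^\star_{n,k}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Nc}{N_{\mathrm{cov}}}
\newcommand{\Np}{N_{\mathrm{pack}}}

\title{Exact Asymptotics of the Minimax Risk with Quantized Parameter Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter is estimated from $n$ independent samples and from a $k$-valued message sent by a helper who knows it. For a scalar parameter, the known bounds place the minimax quadratic risk between the orders $1/(nk^2)$ and $\ln(nk^2)/(nk^2)$. We show, under the same assumptions and in any dimension $d$, that the risk is of order $k^{-2/d}\min\{1,(\ln k)/n\}$ for all $n\ge1$ and $k\ge2$. For smooth families we find the leading constant as $k\to\infty$, both when $\ln k=o(n)$ and at all but countably many exponential growth rates of $k$. For $d=1$ and large $n$ we also find the next two terms. In the Bernoulli model the risk is $(1+o(1))(1-k^{-4/n})/(4k^2)$, uniformly in $n$.
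\end{abstract}

\section{Introduction}

With $n$ independent and identically distributed (i.i.d.) samples from a regular family $\{P_\theta\}$, a scalar parameter can be estimated with worst-case mean squared error of order $1/n$. With no samples, but with the output of a $k$-level quantizer applied to $\theta$, the best worst-case squared error is of order $1/k^2$. Wetterwald, Shayevitz and Wigger \cite{WSW} asked what can be achieved with both resources. For large $n$, they proved a lower bound of order $1/(nk^2)$ and an upper bound of order $\ln(nk^2)/(nk^2)$. For Bernoulli samples they reduced the upper bound to $321\ln(k^2)/(n(k/2-1)^2)$. We know of no better bounds for this problem.

In this paper we close the gap. The term $\ln n$ can be removed, whereas the factor $\ln k$ is unavoidable. The reason is that, in any good scheme, the parameters that share a message form tiny clusters lying far apart. The radius of a cluster is essentially at most the square root of the risk. Different clusters must be of order $\sqrt{\ln k}$ standard deviations apart, since otherwise the rare event of confusing them dominates the risk. The clusters of all messages together cover the parameter space, while those of a single message form a packing. This description is precise enough to give exact constants, also for vector parameters.

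\textbf{Related work}. The model, the cyclic scalar quantizer, and the use of Le Cam's method on two parameters with a common message come from \cite{WSW}. The problem is a one-shot minimax relative of Wyner--Ziv coding. There, Zamir and Shamai \cite{ZS} proposed nesting a good channel code in a good quantizer. High-rate analyses of nested lattices were given by Servetto \cite{Ser} and by Liu et al.\ \cite{Liu}, and the latter found a loss that grows with the rate in fixed dimension. These analyses concern the average distortion of lattice schemes, whereas our converse covers every helper. Reani and Merhav \cite{RM} gave data-processing lower bounds for arbitrary scalar encoders of finite sources. The link between side-information and graph coloring is due to Witsenhausen \cite{Wit}. McDiarmid and Reed \cite{MR} and McDiarmid and M\"uller \cite{MM} showed that the packing density governs the chromatic number of dense geometric graphs. We adapt the fractional colorings and feasible weight functions of \cite{MM}. Other borrowed tools are credited where they are used.

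\section{Problem Setup and Main Result}

Let $\J\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $P_\theta$, $\theta\in\J$, be pmfs on $\mathcal X=\{1,\dots,m\}$. The helper sends $M=g(\theta)\in\{1,\dots,k\}$, where $g$ is an arbitrary function. The estimator also sees $X^n$, drawn i.i.d.\ from $P_\theta$, and outputs $\hat\theta=\phi(M,X^n)\in\mathbb R^d$. With $|\cdot|$ the Euclidean norm, the minimax risk is
\begin{equation}
\Rs:=\inf_{g,\phi}\ \sup_{\theta\in\J}\ \E_\theta\big[|\hat\theta-\theta|^2\big].
\end{equation}
We use three assumptions.
\begin{itemize}
\item \textit{Assumption 1:} For some $D>0$, $\|P_\theta-P_{\theta'}\|_1\le D|\theta-\theta'|$ on $\J$. At least one $P_\theta$ has full support.
\item \textit{Assumption 2:} For some $F>0$, $\|P_\theta-P_{\theta'}\|_1\ge F|\theta-\theta'|$ on $\J$.
\item \textit{Assumption 3:} The map $\theta\mapsto P_\theta$ is continuously differentiable up to the boundary, and $P_\theta$ has full support in the interior of $\J$. At each boundary point without full support, some $x$ has $P_\theta(x)=0$ and $\nabla P_\theta(x)\ne0$.
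\end{itemize}
For $d=1$, Assumptions 1 and 2 are those of \cite{WSW}. They are stated there for close pairs only, but the global forms follow by subdividing the interval and by decreasing $F$. Intervals that are not closed are covered too, because a Lipschitz family extends to the closure and our converse uses only interior parameters. Assumption 3 is needed only for the exact constants.

Let $V_d$ be the volume of the unit ball. Let $\vartheta_d$ be the least density of a covering of $\mathbb R^d$ by equal balls, and $\delta_d$ the greatest density of a packing. Thus $\vartheta_1=\delta_1=1$ and $\vartheta_2/\delta_2=4/3$ \cite{CS}. At parameters with full support, define
\begin{equation}
I(\theta):=\sum_x\frac{\nabla P_\theta(x)\nabla P_\theta(x)^{\mathsf T}}{P_\theta(x)},
\qquad I_*:=\inf_\theta\,(\det I(\theta))^{1/d}.
\end{equation}
The Chernoff information is
\begin{equation}
C(P,P'):=-\ln\inf_{0<\lambda<1}\sum_xP(x)^{1-\lambda}P'(x)^\lambda ,
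\end{equation}
and we write $C(\theta,\theta')$ for $C(P_\theta,P_{\theta'})$. For $E>0$, a set $S\subseteq\J$ is \emph{$E$-separated} if $C(\theta,\theta')\ge E$ for all distinct $\theta,\theta'\in S$. A measurable $w:\J\to[0,1]$ is \emph{$E$-feasible} if $\sum_{\theta\in S}w(\theta)\le1$ for every such $S$. Put
\begin{equation}
\chi(E):=\sup\Big\{\int_\J w\ :\ w\text{ is $E$-feasible}\Big\}.
\end{equation}
The function $\chi$ is nondecreasing, and we denote its one-sided limits by $\chi(E\pm)$. Under Assumption 3, the indicator of a compact subset of the interior is $E$-feasible for large $E$. Hence $\chi(E)\to\vol(\J)$, and we set $\chi(\infty\pm):=\vol(\J)$. Finally, let
\begin{equation}
E_{n,k}:=\frac{2\ln k}{dn},\qquad
\Gamma:=\frac{4}{dI_*}\Big(\frac{\vartheta_d}{\delta_d}\Big)^{2/d},\qquad
\Psi(k):=4\ln k+\ln(2\pi\ln k)+2 .
\end{equation}
In parts (b) and (c) below, limits are taken along any sequence of pairs $(n,k)$ with $k\to\infty$. In part (d), $o(1)$ tends to zero as $k\to\infty$.

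\begin{theorem}[Converse]\label{thm:1}
(a) Under Assumption 1, there is $c_1>0$ such that for all $n\ge1$ and $k\ge2$,
\[
\Rs\ge c_1\,k^{-2/d}\min\{1,(\ln k)/n\}.
\]
Under Assumptions 1--3, the following also hold.
\begin{itemize}
\item[(b)] If $E_{n,k}\to0$, then $\liminf\, nk^{2/d}\Rs/\ln k\ge\Gamma$.
\item[(c)] If $E_{n,k}\to\rho\in(0,\infty]$, then $\liminf\, k^{2/d}\Rs\ge(\vartheta_d\,\chi(\rho-)/V_d)^{2/d}$.
\item[(d)] If $d=1$, then $\liminf_{n\to\infty}nk^2I_*\Rs\ge\Psi(k)-o(1)$.
\end{itemize}
\end{theorem}

\begin{theorem}[Achievability]\label{thm:2}
(a) Under Assumptions 1 and 2, there is $c_2<\infty$ such that for all $n\ge1$ and $k\ge2$,
\[
\Rs\le c_2\,k^{-2/d}\min\{1,(\ln k)/n\}.
\]
Under Assumptions 1--3, the following also hold.
\begin{itemize}
\item[(b)] If $E_{n,k}\to0$, then $\limsup\, nk^{2/d}\Rs/\ln k\le\Gamma$.
\item[(c)] If $E_{n,k}\to\rho\in(0,\infty]$, then $\limsup\, k^{2/d}\Rs\le(\vartheta_d\,\chi(\rho+)/V_d)^{2/d}$.
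\item[(d)] If $d=1$, then $\limsup_{n\to\infty}nk^2I_*\Rs\le\Psi(k)+o(1)$.
\end{itemize}
\end{theorem}

The two theorems match part by part, except in (c) at possible jumps of $\chi$, of which there are at most countably many. In the Bernoulli model one formula covers every regime (Appendix~\ref{app:B}).

\begin{corollary}\label{cor}
Let $\J=[0,1]$ and let $P_\theta$ be Bernoulli-$\theta$. As $k\to\infty$, uniformly in $n\ge1$,
\[
\Rs=(1+o(1))\,\frac{1-k^{-4/n}}{4k^2}.
\]
\end{corollary}

\begin{remark}
For $d=1$ and $\ln k=o(n)$, the theorems give $\Rs\sim4\ln k/(nk^2I_*)$. For Bernoulli samples this is $\ln k/(nk^2)$, so the Bernoulli bound of \cite{WSW} has the right order and is asymptotically $2568$ times the true risk. The family $(\theta,\theta-\theta^2,(1-\theta)^2)$ simulated in \cite{WSW} satisfies Assumptions 1--3 with $I_*=3+2\sqrt2$. For an unknown ternary pmf parametrized by two of its entries, $I_*=\sqrt{27}$ and $\Rs\sim8\ln k/(9\sqrt3\,nk)$. For a fixed small $k$, we determine the order of the risk but not its constant.
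\end{remark}

The proofs use the following classical facts \cite{KT}. For a convex body $A$, let $\Nc(A,r)$ be the least number of closed balls of radius $r$ that cover $A$. Let $\Np(A,s)$ be the greatest number of points of $A$ at mutual distances at least $s$. As $r,s\to0$,
\begin{equation}\label{eq:KT}
\Nc(A,r)\sim\frac{\vartheta_d\vol(A)}{V_dr^d},\qquad
\Np(A,s)\sim\frac{\delta_d\vol(A)}{V_d(s/2)^d}.
\end{equation}
Repeating a packing of a large cube shows that periodic packings have densities arbitrarily close to $\delta_d$.

We also need some standard estimates, proved in Appendix~\ref{app:A}. Write $|v|_G^2:=v^{\mathsf T}Gv$. For $\tau>0$, define the \emph{smoothed family} $P^\tau_\theta(x):=(P_\theta(x)+\tau)/(1+m\tau)$, and let $I_*^\tau$ be its value of $I_*$.

\begin{lemma}\label{lem:1}
Let $P,P'$ be pmfs on $\mathcal X$, with $\Delta=\|P-P'\|_1$ and $C=C(P,P')$.
\begin{enumerate}
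\item The function $e^{-C}$ is uniformly continuous in $(P,P')$, and
\[
C\ge-\ln\sum_x\sqrt{P(x)P'(x)}\ge-\tfrac12\ln(1-\Delta^2/4)\ge\Delta^2/8 .
\]
\item If all entries of $P$ and $P'$ are at least $p>0$, then $C\le\sum_x(P(x)-P'(x))^2/P'(x)\le\Delta^2/p$, and
\[
\sum_{x^n}\min\{P^n(x^n),P'^n(x^n)\}\ge\exp\big(-nC-\sqrt{8nC}/p\big).
\]
\item Let Assumptions 1--3 hold and let $P_{\theta_0}$ have full support. As $\theta,\theta'\to\theta_0$,
\[
C(\theta,\theta')=(1+o(1))\,|\theta-\theta'|^2_{I(\theta_0)}/8 .
\]
Suppose further that $d=1$, $\theta_n\to\theta_0$, and $\sqrt{nI(\theta_0)}\,(\theta_{n,i}-\theta_n)\to v_i$ for finitely many $i$. Then, under $P^n_{\theta_n}$, the ratios $P^n_{\theta_{n,i}}/P^n_{\theta_n}$ converge jointly in law to $e^{v_iZ-v_i^2/2}$, with $Z$ standard normal.
\item Under Assumptions 1--3, $I_*$ is positive and is attained at a parameter $\theta_*$ with full support. Moreover, $\liminf_{\tau\to0}I_*^\tau\ge I_*$.
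\end{enumerate}
\end{lemma}

\section{Achievability Proof (Proof of Theorem~\ref{thm:2})}

\subsection{Scheme}

The estimator can simulate samples from $P_\theta^\tau$ by replacing each $X_i$ with a uniform symbol with probability $m\tau/(1+m\tau)$. By Jensen's inequality, averaging its output over this randomization does not increase the risk. Every upper bound for a smoothed family therefore holds for the original one.

Unless stated otherwise, this section works with a fixed smoothed family and omits $\tau$. All probabilities are then at least some $p>0$, and Lemma~\ref{lem:1} gives
\begin{equation}\label{eq:ab}
\alpha|\theta-\theta'|^2\le C(\theta,\theta')\le\beta|\theta-\theta'|^2,
\qquad\alpha:=F^2/8,\quad\beta:=D^2/p .
\end{equation}
An \emph{$(r,E)$-code} consists of $E$-separated sets $S_1,\dots,S_k\subseteq\J$, possibly empty, such that every $\theta\in\J$ is within distance $r$ of their union.

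\textit{Helper:} It sends an index $M$ such that $S_M$ contains a point $a$ with $|a-\theta|\le r$.

\textit{Estimator:} It outputs a point $b\in S_M$ that maximizes $P_b^n(X^n)$. For part (d), we will replace this rule by a weighted average.

\subsection{Analysis}

\begin{lemma}\label{lem:2}
There is $K\ge1$, depending only on the family, such that the following holds. If $nE\ge1$ and $\epsilon:=Kr/\sqrt E\le1/2$, then every $(r,E)$-code has risk at most
\begin{equation}\label{eq:risk}
r^2+KE\,e^{-(1-\epsilon)nE}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b\in S_M\setminus\{a\}$, $t=|a-b|$ and $0<\lambda<1$. Put $\Phi_\lambda=\sum_xP_a(x)^{1-\lambda}P_b(x)^\lambda\ge p$. Since $|y^\lambda-1|\le|y-1|$ for $y>0$,
\begin{align}
\sum_xP_\theta(x)\Big(\frac{P_b(x)}{P_a(x)}\Big)^\lambda
&=\Phi_\lambda+\sum_x\big(P_\theta(x)-P_a(x)\big)\Big[\Big(\frac{P_b(x)}{P_a(x)}\Big)^\lambda-1\Big]\nonumber\\
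&\le\Phi_\lambda+D^2rt/p\ \le\ \Phi_\lambda\, e^{D^2rt/p^2}.\label{eq:mgf}
\end{align}
By \eqref{eq:ab} and $C(a,b)\ge E$, we have $t\le C(a,b)/\sqrt{\alpha E}$. So the last exponent is at most $\epsilon C(a,b)$ if $K\ge D^2/(p^2\sqrt\alpha)$. Markov's inequality with the best $\lambda$ gives
\[
\Pr[\hat\theta=b]\le\Pr[P_b^n(X^n)\ge P_a^n(X^n)]\le e^{-(1-\epsilon)nC(a,b)}.
\]
For $j\ge1$, consider the points $b\in S_M$ with $jE\le C(a,b)<(j+1)E$. They lie within $\sqrt{(j+1)E/\alpha}$ of $a$ and are at least $\sqrt{E/\beta}$ apart. Hence there are $O(j^{d/2})$ of them, and each has $|b-\theta|^2=O(jE)$. The risk is thus at most
\[
r^2+O(E)\sum_{j\ge1}j^{1+d/2}e^{-(1-\epsilon)jnE}.
\]
As $(1-\epsilon)nE\ge1/2$, the sum is at most a constant times its first term.
\end{proof}

\textit{Part (a).} Ignoring the samples and covering $\J$ by $k$ balls gives, by \eqref{eq:KT},
\begin{equation}\label{eq:plain}
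\sup_n\Rs\le(1+o(1))\big(\vartheta_d\vol(\J)/(V_dk)\big)^{2/d}.
\end{equation}
It remains to prove $\Rs=O(k^{-2/d}(\ln k)/n)$. Take $E=2E_{n,k}$ and $r=4k^{-1/d}\sqrt{E/\alpha}$. Choose a maximal subset of $\J$ with mutual distances at least $r$, so that every parameter is within $r$ of it.

By \eqref{eq:ab} and a comparison of volumes, each chosen point has Chernoff information below $E$ with at most $(1+k^{1/d}/2)^d$ chosen points, itself included. For $k\ge2^d$ this number is at most $k$, so greedy coloring yields an $(r,E)$-code. There is $k_0$, independent of $n$, such that Lemma~\ref{lem:2} applies for $k\ge k_0$. It bounds the risk by $r^2+KEk^{-2/d}$, as required.

For $2\le k<k_0$, ignore the helper and minimize $\|\pi-P_{\hat\theta}\|_1$, where $\pi$ is the type of $X^n$. Then $F|\hat\theta-\theta|\le2\|\pi-P_\theta\|_1$, so the risk is at most $4m/(F^2n)$. This proves (a).

\medskip
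\textit{Codes from fractional colorings.} Given $h,E>0$, call the cubes $h(z+[0,1]^d)$, $z\in\mathbb Z^d$, that meet $\J$ \emph{tiles}. Two distinct tiles are \emph{adjacent} if they contain parameters $\theta$ and $\theta'$, respectively, with $C(\theta,\theta')<E$. A \emph{$q$-fold coloring} gives each tile at least $q$ colors, with disjoint color sets on adjacent tiles.

Cover each tile $T$ by $q$ balls of the least possible radius $r$, and project their centers onto the convex set $T\cap\J$. Projection does not increase distances to points of $T\cap\J$. Given a $q$-fold coloring with $k$ colors, assign distinct colors of $T$ to these $q$ points. The color classes form an $(r,E)$-code, and by \eqref{eq:KT},
\begin{equation}\label{eq:rq}
r^d\sim\vartheta_dh^d/(V_dq)\qquad(q\to\infty).
\end{equation}
The fractional chromatic number of a graph is the least total weight on its independent sets that gives every vertex weight at least one. Suppose it is at most $f$ and the graph has $v$ vertices. Multiplying the weights by $q$ and rounding up gives a $q$-fold coloring whose number of colors is at most
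\begin{equation}\label{eq:round}
qf+2^v .
\end{equation}

\medskip
\textit{Part (b).} Fix a small $\eta>0$ and an integer $L\ge2$. Let $E=(1+\eta)E_{n,k}\to0$ and $h=\eta\sqrt E$. By \eqref{eq:ab}, the indices $z$ of adjacent tiles differ by at most $W:=\lceil1/(\eta\sqrt\alpha)\rceil+1$ in each coordinate. A \emph{block} is the set of tiles whose indices lie in a product of $d$ intervals of $(L-1)W$ consecutive integers.

We first color one block. Let $G$ be the Fisher matrix at one of its parameters. Blocks have diameter $O(\sqrt E)\to0$. By Lemma~\ref{lem:1}.3 and compactness, for large $k$ every block therefore satisfies
\[
C(\theta,\theta')\ge\frac{|\theta-\theta'|_G^2}{8(1+\eta)^2}\qquad\text{for all its parameters }\theta,\theta'.
\]
Tiles have $G$-diameter at most $K'\eta\sqrt E$, where $K'$ depends only on the family. Put $s=(1+\eta)\sqrt{8E}+2K'\eta\sqrt E$. Take a periodic set with mutual $G$-distances at least $s$ and with
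\[
\nu\ge(1-\eta)\,\frac{\delta_d\sqrt{\det G}}{V_d(s/2)^d}
\]
points per unit volume, and translate it uniformly at random over a period. Almost surely, the tiles of the block that it hits form an independent set. A tile contains at most one of the points, so it is hit with probability $\nu h^d$. The fractional chromatic number of the block is thus at most $1/(\nu h^d)\le f$, where
\[
f=(1+O(\eta))\,\frac{V_d\,(2E/I_*)^{d/2}}{\delta_dh^d}
\]
can be chosen independent of the block and of $(n,k)$.

We combine the blocks by the shifting technique of Hochbaum and Maass \cite{HM}. For $u\in\{0,\dots,L-1\}^d$, discard the tiles with $\lfloor z_i/W\rfloor\equiv u_i\pmod L$ for some $i$. The remaining tiles form mutually nonadjacent blocks, which can share a palette. Give them a $\lceil q/(L-1)^d\rceil$-fold coloring by \eqref{eq:round}, using a fresh palette for each $u$. Each tile remains for exactly $(L-1)^d$ values of $u$. We obtain a $q$-fold coloring of all tiles with at most
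\[
L^d\Big(\Big\lceil\frac q{(L-1)^d}\Big\rceil f+2^{(LW)^d}\Big)=\frac{qf}{(1-1/L)^{d}}+O(1)
\]
colors, where the $O(1)$ is bounded independently of $(n,k)$. So $k$ colors suffice for some $q\sim k(1-1/L)^d/f$. By \eqref{eq:rq},
\[
r^2=\big(1+O(\eta+1/L)+o(1)\big)\,\Gamma\,\frac{\ln k}{nk^{2/d}}.
\]
In Lemma~\ref{lem:2} we have $\epsilon\to0$, so the second term of \eqref{eq:risk} is $KEk^{-2(1-\epsilon)(1+\eta)/d}=o(r^2)$. Let $\eta\to0$ and $L\to\infty$, and then let $\tau\to0$ using Lemma~\ref{lem:1}.4. This proves (b).

\medskip
\textit{Part (c).} The case $\rho=\infty$ is \eqref{eq:plain}. Otherwise fix $\rho<E<E'$. Here $\chi$ and $E'$-separation refer to the original family, and adjacency refers to the smoothed one. By Lemma~\ref{lem:1}.1, if $\tau$ and $h$ are small enough, the points of any $E'$-separated set lie in distinct, pairwise nonadjacent tiles.

Fix such $\tau$ and $h$. The tile graph is now a fixed finite graph, with fractional chromatic number $f$, say. By linear programming duality, $f=\sum_Ty_T$ for weights $y_T\in[0,1]$ that sum to at most one on each independent set. Let $w=y_T$ on the interior of each tile $T\subseteq\J$, and $w=0$ elsewhere. Then $w$ is $E'$-feasible, so
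\[
h^df\le\chi(E')+\eta_h ,
\]
where $\eta_h$, the total volume of the tiles not contained in $\J$, tends to zero with $h$.

By \eqref{eq:round}, $k$ colors suffice for some $q\sim k/f$. By \eqref{eq:rq}, $kr^d\to\vartheta_dh^df/V_d$. Since $nE\sim(E/\rho)(2/d)\ln k$ and $E>\rho$, the second term of \eqref{eq:risk} is $o(k^{-2/d})$. Letting $h\to0$ and then $E'\downarrow\rho$ proves (c).

\medskip
\textit{Part (d): refined analysis for a scalar parameter.} Let $\varphi$ be the standard normal density. For $s>0$, define
\begin{equation}\label{eq:H}
H(s):=\int\frac{\varphi(y)\varphi(y-s)}{\varphi(y)+\varphi(y-s)}\,dy
=\frac{e^{-s^2/8}}{s}\int\frac{\varphi(x/s)}{2\cosh(x/2)}\,dx ,
\end{equation}
where we substituted $y=s/2+x/s$. Since $\int dx/(2\cosh(x/2))=\pi$,
\begin{equation}\label{eq:psi}
s^2H(s)\le\psi(s):=\sqrt{\pi/2}\;s\,e^{-s^2/8},\qquad s^2H(s)\sim\psi(s)\quad(s\to\infty).
\end{equation}
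By dominated convergence, the asymptotic relation persists if the first integral in \eqref{eq:H} is restricted to $[0,s]$. With $\sigma(x):=x/(1+x)$, we also have
\begin{equation}\label{eq:sigma}
\E\big[\sigma(e^{sZ-s^2/2})\big]=H(s),\qquad \E\big[\sigma(e^{sZ-s^2/2})^2\big]=H(s)/2 .
\end{equation}
The second identity follows by averaging its integral with the image of that integral under $y\mapsto s-y$.

Reparametrize the smoothed family by its arc length $\int^\theta\sqrt{I}$. The inverse map is $(I_*^\tau)^{-1/2}$-Lipschitz. By Lemma~\ref{lem:1}.4, it therefore suffices to treat families with $I\equiv1$, provided the estimator takes values in $\J$ and the limiting bound does not depend on the family.

Fix $k$ and let
\[
s^2=16\ln k+4\ln(2\pi\ln k).
\]
Split $\J$ into $\lceil\vol(\J)k\sqrt n/s\rceil$ equal cells, labeled cyclically modulo $k$ as in \cite{WSW}. The helper sends the label of the cell containing $\theta$. If $a_0$ is the midpoint of that cell, the midpoints with the same label have the form $a_j=a_0+js_n/\sqrt n$, where $s_n\to s$. The estimator outputs
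\[
\hat\theta=\sum_j\omega_ja_j,\qquad\omega_j:=\frac{P^n_{a_j}(X^n)}{\sum_iP^n_{a_i}(X^n)} ,
\]
where the sums run over $a_j\in\J$. We set $\omega_j=0$ for the other $j$.

Take any sequence of parameters $\theta_n$. Along a subsequence, $\theta_n$ converges and $u_n:=\sqrt n(\theta_n-a_0)\to u$, with $|u|\le s/(2k)$. For $j\ne0$ with $a_j\in\J$, we have $\omega_j\le\sigma(\Lambda_j)$, where $\Lambda_j=P^n_{a_j}/P^n_{a_0}$. By Lemma~\ref{lem:1}.3, $\Lambda_j$ converges in law to $e^{jsu}e^{jsZ-j^2s^2/2}$. Using $\sigma(cx)\le\max\{1,c\}\sigma(x)$ and \eqref{eq:sigma}, we get
\begin{equation}\label{eq:om}
\limsup_n\E[\omega_j]\le e^{|j|s^2/(2k)}H(|j|s),\qquad
\limsup_n\sqrt{\E[\omega_j^2]}\le e^{|j|s^2/(2k)}\sqrt{H(|j|s)/2}.
\end{equation}
Moreover, \eqref{eq:mgf} with $\lambda=1/2$ and Lemma~\ref{lem:1}.1 give
\[
\E[\omega_j^2]\le\E[\omega_j]\le\E[\Lambda_j^{1/2}]\le e^{-\alpha j^2s_n^2+O(|j|)}
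\]
uniformly in $n$. The bounds \eqref{eq:om} may therefore be summed over $j$ with weights $|j|$.

Let $Y_\pm=s_n\sum_{j\ge1}j\omega_{\pm j}\ge0$. Then
\[
n(\hat\theta-\theta_n)^2=(Y_+-Y_--u_n)^2\le u_n^2+2|u_n|(Y_++Y_-)+Y_+^2+Y_-^2 .
\]
By \eqref{eq:om} and Minkowski's inequality,
\begin{align*}
\limsup_n\,\sup_\theta\, n\E_\theta[(\hat\theta-\theta)^2]\le{}&\frac{s^2}{4k^2}
+\frac{2s^2}k\sum_{j\ge1}je^{js^2/(2k)}H(js)\\
&+s^2\Big(\sum_{j\ge1}je^{js^2/(2k)}\sqrt{H(js)}\Big)^2 .
\end{align*}
As $k\to\infty$, we have $s^2/k\to0$ and $\psi(s)\sim2/k^2$. By \eqref{eq:psi}, both series are asymptotic to their first terms. The three terms on the right are thus $(\Psi(k)-2)/k^2$, $O(k^{-3})$ and $(2+o(1))/k^2$. This proves (d).\hfill$\square$

\section{Converse Proof (Proof of Theorem~\ref{thm:1})}

We return to the original family. The next lemma, which needs only Assumption 1, shows that every good helper has nearly the structure of an $(r,E)$-code.

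\begin{lemma}\label{lem:3}
Let all probabilities $P_\theta(x)$ be at least $p>0$ on $\A\subseteq\J$, and put $\beta=D^2/p$. Consider a scheme with risk at most $R>0$ on $\A$, and let $E>0$ satisfy
\begin{equation}\label{eq:cond}
4\beta nR\le\exp\big(-nE-\sqrt{8nE}/p\big).
\end{equation}
\begin{enumerate}
\item If $a,\theta\in\A$ have the same message, then $C(a,\theta)\ge E$ or $|a-\theta|\le3\sqrt R$.
\item There are disjoint $E$-separated sets $S_1,\dots,S_k\subseteq\A$, and for each $a\in\bigcup_iS_i$ a ball of radius $r=\sqrt R\,e^{5\beta nR}$ containing $a$, such that these balls cover $\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(a)=g(\theta)$ and $t=|a-\theta|$. Under both parameters, $\hat\theta$ is the same function of $X^n$. Put $z(a)=\E_a[\hat\theta]$. We change measure and apply the Cauchy--Schwarz inequality, as in the constrained risk inequality of Brown and Low \cite{BL}. With Lemma~\ref{lem:1}.2, this gives
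\begin{equation}\label{eq:BL}
|z(a)-\theta|\le\E_a|\hat\theta-\theta|\le\sqrt R\,\Big(\sum_x\frac{P_a(x)^2}{P_\theta(x)}\Big)^{n/2}\le\sqrt R\,e^{n\beta t^2/2}.
\end{equation}
In particular, $|z(a)-a|\le\sqrt R$.

Suppose that $C(a,\theta)<E$. Since $|\hat\theta-a|^2+|\hat\theta-\theta|^2\ge t^2/2$, Lemma~\ref{lem:1}.2 and \eqref{eq:cond} give
\[
2R\ge\frac{t^2}2\sum_{x^n}\min\{P_a^n(x^n),P_\theta^n(x^n)\}\ge2R\,n\beta t^2 .
\]
So $n\beta t^2\le1$, and \eqref{eq:BL} yields $t\le(1+\sqrt e)\sqrt R\le3\sqrt R$. This proves 1). Substituting this bound back into \eqref{eq:BL} gives $|z(a)-\theta|\le r$.

For 2), let $S_i$ be a maximal $E$-separated subset of $\A\cap g^{-1}(i)$. It is finite, because its points are at least $\sqrt{E/\beta}$ apart. By maximality, each $\theta\in\A\cap g^{-1}(i)$ has $C(a,\theta)<E$ for some $a\in S_i$. The balls of radius $r$ around the points $z(a)$ therefore have the required properties.
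\end{proof}

From now on, take a scheme with risk at most $R:=\Rs+1/(nk^3)$. The added term is negligible in all four parts as $k\to\infty$, so it suffices to bound $R$ from below. We may assume that
\begin{equation}\label{eq:small}
nR=O(k^{-2/d}\ln k).
\end{equation}
In part (a) there is nothing to prove if $nR>k^{-2/d}\ln k$, and in the other parts \eqref{eq:small} follows from Theorem~\ref{thm:2}(a).

Fix $p,\eta>0$. If $E\le(1-\eta)E_{n,k}$, the right side of \eqref{eq:cond} is at least $k^{-2(1-\eta)/d}e^{-O(\sqrt{\ln k})}$. Lemma~\ref{lem:3} then applies for all large $k$, with $r\sim\sqrt R$, uniformly in $n$.

\medskip
\textit{Part (a).} Let $\A$ be a closed cube in the interior of $\J$ on which all $P_\theta$ have full support, and let $E=E_{n,k}/2$. The points of $S_i$ are at least $\sqrt{E/\beta}$ apart, so $|S_i|=O(\min\{1,E\}^{-d/2})$. Since the balls cover $\A$,
\[
\vol(\A)\le k\cdot O(\min\{1,E\}^{-d/2})\cdot V_dr^d .
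\]
This is the claim for all $k\ge k_0$, with $k_0$ independent of $n$. For $2\le k<k_0$, use $\Rs\ge R^\star_{n,k_0}$ and decrease $c_1$.

\medskip
\textit{Part (b).} Choose an interior $\theta_0$ with $(\det I(\theta_0))^{1/d}\le(1+\eta)I_*$, and let $G=(1+\eta)I(\theta_0)$. By Lemma~\ref{lem:1}.3, $C(\theta,\theta')\le|\theta-\theta'|_G^2/8$ on a small closed cube $\A$ around $\theta_0$. With $E=(1-\eta)E_{n,k}$, Lemma~\ref{lem:3} gives
\[
\Nc(\A,r)\le\sum_i|S_i|\le k\,\Np\big(G^{1/2}\A,\sqrt{8E}\big).
\]
Both $r$ and $E$ tend to zero, so \eqref{eq:KT} yields
\[
r^2\ge(1-o(1))\Big(\frac{\vartheta_d}{\delta_dk}\Big)^{2/d}\frac{2E}{(\det G)^{1/d}}
\ge(1-o(1))\,\frac{1-\eta}{(1+\eta)^2}\,\Gamma\,\frac{\ln k}{nk^{2/d}} .
\]
Letting $\eta\to0$ proves (b).

\medskip
\textit{Part (c).} Fix $0<E'<E<\rho$ and an $E'$-feasible function $w$. Consider tiles of side $h$. By Lemma~\ref{lem:1}.1, if $h$ is small, two parameters with $C\ge E$ still have $C\ge E'$ after each is moved within its tile. Fix such an $h$, let $\A$ be the union of the tiles contained in the interior of $\J$, and apply Lemma~\ref{lem:3}.

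Let $T\subseteq\A$ be a tile. A ball of radius $r$ that meets the concentric cube of side $h-5r$ lies in the interior of $T$. This interior therefore contains at least
\[
q:=\Nc([0,h-5r]^d,r)\sim\vartheta_dh^d/(V_dr^d)
\]
points of $\bigcup_iS_i$.

Keep only the points of $S_i$ that are interior to a tile, and replace each by a uniformly distributed point of its tile. The resulting points are distinct and $E'$-separated, so their $w$-values sum to at most one. Taking expectations and summing over $i$ gives $q\,h^{-d}\int_\A w\le k$. Hence
\[
\liminf\, kR^{d/2}\ge\frac{\vartheta_d}{V_d}\int_\A w .
\]
Let $h\to0$, take the supremum over $w$, and let $E'\uparrow\rho$. This proves (c).

\medskip
\textit{Part (d).} Here the cost of the cluster widths must be added to the cost of confusing neighboring clusters. Fix a large $k$ and let $n\to\infty$. Let $\A$ be an interval of length $n^{-1/4}$ in the interior of $\J$ that converges to $\theta_*$. We can take $p$ independent of $n$ and $k$.

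Measure parameters and estimates in units of $(nI_*)^{-1/2}$. Then $\A$ has length $U\to\infty$, and the risk is at most $\gamma:=nI_*R$. Apply Lemma~\ref{lem:3}.1 with $E=(\ln k)/n$. By \eqref{eq:small} and Lemma~\ref{lem:1}.2, two parameters with the same message are at distance at most $\ell_0$ or at least $s_-$, where
\[
\ell_0:=K''\sqrt{\ln k}/k,\qquad s_-:=\sqrt{I_*(\ln k)/\beta},
\]
and $K''$ is a constant. For large $k$ we have $s_->\max\{4,2\ell_0\}$. The parameters in $\A$ with a given message then split into clusters of diameter at most $\ell_0$, at mutual distances at least $s_-$.

The clusters of all messages cover $\A$. So there is a message whose clusters, $N$ in number, have diameters summing to at least $U/k$. In particular, $N\to\infty$. Number these clusters from left to right. In the $j$th one, choose two points $z_j\pm\ell_j/2$, with $\ell_j$ at least $1-1/k$ times its diameter. With $s_j:=z_{j+1}-z_j\ge s_-$,
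\begin{equation}\label{eq:sums}
\sum_{j\le N}\ell_j\ge(1-1/k)\,U/k,\qquad\sum_{j<N}s_j\le U .
\end{equation}

Let $\mu_j(x^n)$ be the smaller of the two probabilities $P^n_{z_j\pm\ell_j/2}(x^n)$. By Lemma~\ref{lem:1}.2, $\mu_j$ has total mass $1-O(\ell_0)$. Averaging the risks at the two points gives
\[
\gamma\ge(1-O(\ell_0))\frac{\ell_j^2}4+\sum_{x^n}\mu_j(x^n)\big[(\hat\theta-z_j)_+^2+(z_j-\hat\theta)_+^2\big].
\]
Here $\hat\theta$ is the same function of $x^n$ for all $j$. For $A,B>0$ and real $y$,
\[
A(y-z_j)_+^2+B(z_{j+1}-y)_+^2\ge s_j^2\,\frac{AB}{A+B}.
\]
Summing over $j$ and pairing the terms of neighboring clusters, we obtain
\begin{equation}\label{eq:chain}
N\gamma\ge(1-O(\ell_0))\sum_{j\le N}\frac{\ell_j^2}4+\sum_{j<N}s_j^2H_j,
\qquad H_j:=\sum_{x^n}\frac{\mu_j(x^n)\mu_{j+1}(x^n)}{\mu_j(x^n)+\mu_{j+1}(x^n)} .
\end{equation}

We next bound $H_j$ when $s_j\le s_+:=5\sqrt{\ln k}$. Consider any sequence of such indices $j=j(n)$ along which $(\ell_j,\ell_{j+1},s_j)\to(\ell,\ell',s)$. Under $P^n_{z_j}$, the quantity $H_j$ is the expectation of a nonnegative continuous function of four likelihood ratios. By Lemma~\ref{lem:1}.3 and Fatou's lemma,
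\[
\liminf H_j\ge\int\frac{\mu(y)\mu'(y)}{\mu(y)+\mu'(y)}\,dy ,
\]
where $\mu(y)=\min_\pm\varphi(y\pm\ell/2)$ and $\mu'(y)=\min_\pm\varphi(y-s\pm\ell'/2)$. For $0\le y\le s$, these are at least $e^{-s_+\ell_0}\varphi(y)$ and $e^{-s_+\ell_0}\varphi(y-s)$, respectively.

As $k\to\infty$, we have $s_+\ell_0\to0$ and $s_-\to\infty$. Apply the version of \eqref{eq:psi} restricted to $[0,s]$, and note that $(\ell_j,\ell_{j+1},s_j)$ ranges over a compact set for fixed $k$. It follows that there are numbers $\kappa_k\to1$ such that, for all sufficiently large $n$, $s_j^2H_j\ge\kappa_k\psi(s_j)$ whenever $s_j\le s_+$. For the other indices, $\psi(s_j)\le\psi(s_+)=o(k^{-2})$. Hence
\[
s_j^2H_j\ge\kappa_k\psi(s_j)-o(k^{-2})\qquad\text{for all }j<N.
\]

The function $\psi$ is convex and decreasing on $[4,\infty)$. Put $\bar s=U/(N-1)\ge4$. Jensen's inequality and \eqref{eq:sums} give
\[
\frac1{N-1}\sum_{j<N}\psi(s_j)\ge\psi(\bar s),\qquad
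\frac1N\sum_{j\le N}\ell_j^2\ge\Big(1-\frac1k\Big)^2\Big(1-\frac1N\Big)^2\frac{\bar s^2}{k^2}.
\]
Substituting into \eqref{eq:chain} and writing $y=\bar s^2/8$, we get
\[
\liminf_{n\to\infty}k^2\gamma\ge(1-O(\ell_0))\min_{y\ge2}\Big[2y+2\kappa_kk^2\sqrt{\pi y}\,e^{-y}\Big]-o(1).
\]
On $[2,2\ln k]$, the derivative of the bracket is at most $2-\frac32\kappa_k\sqrt{2\pi\ln k}$, which is negative for large $k$. For $y\ge2\ln k$, the bracket is at least $2y+2A_ke^{-y}$, where $A_k=\kappa_kk^2\sqrt{2\pi\ln k}$. The minimum is therefore at least
\[
2\ln A_k+2=\Psi(k)+2\ln\kappa_k .
\]
Since $\kappa_k\to1$ and $\ell_0\Psi(k)\to0$, this proves (d).\hfill$\square$

\appendices
\section{Proof of Lemma~\ref{lem:1}}\label{app:A}

\textit{Proof of 1):} As an infimum of continuous functions, $e^{-C}$ is upper semicontinuous. For lower semicontinuity along a convergent sequence of pairs, keep only the symbols in the common support of the limit pair. The remaining sum converges uniformly in $\lambda$. Uniform continuity follows by compactness.

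The first inequality is the choice $\lambda=1/2$. With $\Phi=\sum\sqrt{PP'}$, the Cauchy--Schwarz inequality gives
\[
\Delta^2\le\sum\big(\sqrt P-\sqrt{P'}\big)^2\,\sum\big(\sqrt P+\sqrt{P'}\big)^2=4(1-\Phi^2),
\]
which is the second. The third is $-\ln(1-y)\ge y$. See Sason \cite{Sas} for this bound on $C$ and its tightness.

\textit{Proof of 2):} By Jensen's inequality, $\ln y\le y-1$, and $P'\ge p$,
\[
C\le\sum P\ln(P/P')\le\sum(P-P')^2/P'\le\Delta^2/p .
\]
For the last claim we use the tilting argument of Shannon, Gallager and Berlekamp \cite{SGB}. Assume $P\ne P'$. The function $\sum P^{1-\lambda}P'^\lambda$ is strictly convex in $\lambda$ and equals one at both endpoints, so it has an interior minimizer $\lambda$. Under the pmf $Q=e^{C}P^{1-\lambda}P'^\lambda$, the variable $\ln(P'/P)$ then has mean zero. Its absolute value is at most $\Delta/p\le\sqrt{8C}/p$.

Thus $Y=\ln(P'^n/P^n)$ satisfies $\E_{Q^n}|Y|\le\sqrt{8nC}/p$. Also, $\min\{P^n,P'^n\}\ge Q^ne^{-nC-|Y|}$ pointwise. Sum over $x^n$ and apply Jensen's inequality.

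\textit{Proof of 3):} Assumption 2 and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:pd}
v^{\mathsf T}I(\theta)v\ge\Big(\sum_x|v^{\mathsf T}\nabla P_\theta(x)|\Big)^2\ge F^2|v|^2 ,
\end{equation}
so $I(\theta_0)$ is positive definite. Let $\xi=P_{\theta'}/P_\theta-1$, which has mean zero under $P_\theta$. Uniformly in $\lambda$,
\[
\sum P_\theta(1+\xi)^\lambda=1-\frac{\lambda(1-\lambda)}2\sum P_\theta\,\xi^2+O(|\theta-\theta'|^3).
\]
By Assumption 3, $\sum P_\theta\,\xi^2=(1+o(1))|\theta-\theta'|^2_{I(\theta_0)}$. This proves the first claim.

For the second, let $\xi_{n,i}=P_{\theta_{n,i}}/P_{\theta_n}-1$. The log-likelihood ratio is
\[
\sum_{l=1}^n\big[\xi_{n,i}(X_l)-\xi_{n,i}(X_l)^2/2\big]+O(n^{-1/2}).
\]
Each $\xi_{n,i}$ has mean zero under $P_{\theta_n}$, and $\sqrt n\,\xi_{n,i}\to v_i\nabla P_{\theta_0}/(P_{\theta_0}\sqrt{I(\theta_0)})$. The Lindeberg central limit theorem and the law of large numbers finish the proof.

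\textit{Proof of 4):} Let $I^\tau$ be the Fisher matrix of the smoothed family, with $I^0=I$. As in \eqref{eq:pd}, its eigenvalues are at least $F^2/(1+m\tau)^2$. Let $\tau_i\to0$ and $\theta_i\to\theta$. If $P_\theta$ has full support, then $I^{\tau_i}(\theta_i)\to I(\theta)$. Otherwise, by Assumption 3, the trace of $I^{\tau_i}(\theta_i)$ tends to infinity, and hence so does its determinant. Applying this to minimizing sequences, first with $\tau_i=0$ and then with $\tau_i>0$, proves both claims.

\section{Proof of Corollary~\ref{cor}}\label{app:B}

We show that $\chi(E)=t$, where $t:=\sqrt{1-e^{-2E}}$. By Lemma~\ref{lem:1}.1, $C(\theta,\theta')\ge-\frac12\ln(1-|\theta-\theta'|^2)$. So $(u+t\mathbb Z)\cap[0,1]$ is $E$-separated for every $u$. Integrating the feasibility constraint over $u\in[0,t)$ gives $\chi(E)\le t$.

Conversely, let $\theta,\theta'$ lie in the open interval of length $t$ centered at $1/2$. The inequality of arithmetic and geometric means gives
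\[
e^{-C(\theta,\theta')}\ge2\min\Big\{\sqrt{\theta(1-\theta)},\sqrt{\theta'(1-\theta')}\Big\}>\sqrt{1-t^2}=e^{-E}.
\]
The indicator of this interval is therefore $E$-feasible, and $\chi(E)\ge t$.

Every sequence $(n,k)$ with $k\to\infty$ has a subsequence along which $E_{n,k}\to\rho\in[0,\infty]$. Note that $e^{-2E_{n,k}}=k^{-4/n}$. If $\rho>0$, part (c) of the theorems gives $k^2\Rs\to(1-e^{-2\rho})/4$. If $\rho=0$, part (b) with $I_*=4$ gives $\Rs\sim\ln k/(nk^2)$, while $1-k^{-4/n}\sim4(\ln k)/n$. In both cases $4k^2\Rs/(1-k^{-4/n})\to1$, which proves the uniform statement.

\begin{thebibliography}{99}
\bibitem{WSW} M. Wetterwald, O. Shayevitz, and M. Wigger, ``Estimation with quantized parameter side-information,'' arXiv:2610.11960, 2026.
\bibitem{ZS} R. Zamir and S. Shamai, ``Nested linear/lattice codes for Wyner--Ziv encoding,'' in \emph{Proc. IEEE Information Theory Workshop}, 1998.
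\bibitem{Ser} S. D. Servetto, ``Lattice quantization with side information: Codes, asymptotics, and applications in sensor networks,'' arXiv:cs/0611002, 2006.
\bibitem{Liu} Z. Liu, S. Cheng, A. D. Liveris, and Z. Xiong, ``Slepian--Wolf coded nested lattice quantization for Wyner--Ziv coding: High-rate performance analysis and code design,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{RM} A. Reani and N. Merhav, ``Data processing bounds for scalar lossy source codes with side information at the decoder,'' arXiv:1209.2066, 2012.
\bibitem{Wit} H. S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.
\bibitem{MR} C. McDiarmid and B. Reed, ``Colouring proximity graphs in the plane,'' \emph{Discrete Math.}, vol. 199, 1999.
\bibitem{MM} C. McDiarmid and T. M\"uller, ``On the chromatic number of random geometric graphs,'' \emph{Combinatorica}, vol. 31, 2011; arXiv:1101.6065.
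\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed. Springer, 1999.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol. 14, no. 2, pp. 3--86, 1959.
\bibitem{HM} D. S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol. 32, 1985.
\bibitem{BL} L. D. Brown and M. G. Low, ``A constrained risk inequality with applications to nonparametric functional estimation,'' \emph{Ann. Statist.}, vol. 24, 1996.
\bibitem{Sas} I. Sason, ``Tight bounds for symmetric divergence measures and a refined bound for lossless source coding,'' arXiv:1403.7164, 2014.
\bibitem{SGB} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Inf. Control}, vol. 10, 1967.
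\end{thebibliography}

\end{document}
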